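\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[numbers]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Single-Round Proof for Distributed Gradient Subspace Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Wang, Kolar and Srebro for
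distributed gradient subspace pursuit. Instead of deriving and solving a
recurrence for the error, we inspect one round: the one at which the round
number times the error is largest. The proof needs no auxiliary lemma, no
induction and no sum over rounds, and it gives half the stated number of rounds.
\end{abstract}

\section{Introduction}

In distributed multi-task learning, each of $m$ machines holds the data of one
prediction task, and the machines exchange messages to find a representation
that serves them all. Wang, Kolar and Srebro \cite{wks} proposed distributed
gradient subspace pursuit (\texttt{DGSP}), which enlarges a shared subspace by
one direction per round of communication. Their main theorem
\cite[Section~4.1]{wks} concerns an $H$-smooth loss and arbitrary reference
predictors of norm at most $A$. It states that the excess empirical loss
$\delta_t$ after $t$ rounds is at most $\varepsilon$ once
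$t\ge\lceil 4HmA^2/\varepsilon\rceil$.

The usual proof of such a result has two stages. The first establishes a
recurrence $\delta_{t+1}\le\delta_t-c\,\delta_t^2$, and the second solves it.
Here we look only at a round $s$ maximizing $s\delta_s$. That round removes at
most a $1/s$ fraction of the error. So little progress is possible only if the
gradient is of order $1/s$, and then the error is of order $1/s$ too.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||l|l|}
\hline
Analysis & Method & Passage from one round to the rate\\ \hline\hline
Wang et al.\ \cite{wks} & \texttt{DGSP} & Quadratic recurrence, solved by a lemma of \cite{ssz}\\ \hline
Temlyakov \cite{tem} & Chebyshev greedy & Quadratic recurrence, then telescope $1/\delta_t$\\ \hline
Bansal and Gupta \cite{bg} & Gradient descent & Bound each increment of $t(t+1)\delta_t$, then sum\\ \hline\hline
This paper & \texttt{DGSP} & Inspect one round maximizing $s\delta_s$\\ \hline
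\end{tabular}
\caption{\small Ways of obtaining a $1/t$ rate.}
\label{table:proofs}
\end{table}

\paragraph{Contribution} This paper provides:
\begin{itemize}
\itemsep0em
\item A self-contained proof of the theorem, with $2$ in place of $4$. Besides
  the recurrence and its lemma, it dispenses with the rank-one smoothness
  proposition of \cite{wks} and with duality between matrix norms. Both
  estimates that remain are made one task at a time.
\item Two complements, which the proof does not use. Changing one inequality
  replaces $m$ by the rank of the reference matrix. Also, convexity of the
  loss, which \cite{wks} uses without listing it as a hypothesis, cannot be
  dropped.
\end{itemize}

Table~\ref{table:proofs} compares the argument with the standard ones.

\paragraph{Recurrences, Potentials and Extremal Rounds.}
The closest earlier analyses are those of fully corrective greedy selection by
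Shalev-Shwartz, Srebro and Zhang \cite{ssz} and, for matrices, by
Shalev-Shwartz, Gonen and Shamir \cite{sgs}. Our two estimates within a round
are task-by-task forms of theirs: progress is at least quadratic in the size of
the gradient, and the error is at most linear in it because the gradient is
orthogonal to the iterate. The same ideas appear in the work of Temlyakov
\cite{tem}, and Dereventsov and Temlyakov \cite{dt} turn this orthogonality into
an axiom. What we change is the way these estimates are turned into a rate.

The shortest alternative to a recurrence that we know is the potential argument
presented by Bansal and Gupta \cite[Section~3.1]{bg}, which can be adapted to
\texttt{DGSP}. They observe that summing the increments of $t\delta_t$ loses a
logarithm. To remove it, they pass to $t(t+1)\delta_t$, maximize a quadratic in
the gradient norm at each step, and sum. Looking at the maximum of $t\delta_t$
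loses no logarithm and needs none of these steps. Multiplying by time and
examining a maximum point is itself an old device, familiar from parabolic
estimates such as that of Li and Yau \cite{ly}. We have not seen it applied to
greedy optimization.

\section{Setting and Assumptions}
\label{sec:setting}

Machine $j\in\{1,\dots,m\}$ holds samples $(\xb_{ji},y_{ji})$, $i=1,\dots,n$,
with $\xb_{ji}\in\RR^p$. For $W=[\wb_1,\dots,\wb_m]\in\RR^{p\times m}$, the
local and overall empirical losses are
\[
\Lcal_{nj}(\wb_j)=\frac1n\sum_{i=1}^n\ell(\wb_j^T\xb_{ji},y_{ji}),
\qquad
\Lcal_n(W)=\frac1m\sum_{j=1}^m\Lcal_{nj}(\wb_j).
\]
We compare with a reference matrix $W^*=[\wb_1^*,\dots,\wb_m^*]$, which need not
minimize anything. All vector norms are Euclidean.

\begin{assumption}
\label{assum}
For every $y$, the function $\ell(\cdot,y)$ is convex and has an $H$-Lipschitz
derivative, where $H>0$. Moreover, $\norm{\xb_{ji}}\le1$ and
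$\norm{\wb_j^*}\le A$ for all $i,j$.
\end{assumption}

Convexity is invoked in the proof in \cite[Appendix~F]{wks}, and
Proposition~\ref{prop:convex} shows that the theorem is false without it. We do
not need the further requirements of \cite{wks} that the loss be bounded,
Lipschitz and twice differentiable.

\section{Greedy Subspace Learning}
\label{sec:greedy}

Algorithm~\ref{alg:dgsp} restates the method of \cite{wks}. As there, the
refitting problems are taken to have solutions. Ties may be broken in any way.

\begin{algorithm}[ht]
Start from the subspace $S_0=\{0\}$ and the predictor matrix $W_0=0$\;
\For{$t=1,2,\ldots$}{
\underline{\textbf{Workers:}} machine $j$ sends $\gb_j=\nabla\Lcal_{nj}(\wb_j)$, where $\wb_j$ is column $j$ of $W_{t-1}$\;
\underline{\textbf{Master:}} broadcasts a leading left singular vector $\ub$ of $[\gb_1,\dots,\gb_m]$, with $\norm{\ub}=1$\;
\underline{\textbf{Workers:}} set $S_t=S_{t-1}+\RR\ub$; machine $j$ takes a minimizer of $\Lcal_{nj}$ over $S_t$ as column $j$ of $W_t$\;
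}
\caption{\texttt{DGSP} \cite{wks}.}
\label{alg:dgsp}
\end{algorithm}

\subsection{Rounds of Communication}

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{assum}, after any number $t\ge1$ of rounds,
\[
\Lcal_n(W_t)-\Lcal_n(W^*)\le\frac{2HmA^2}{t}.
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. Accuracy $\varepsilon$ is thus
reached after $\lceil 2HmA^2/\varepsilon\rceil$ rounds and kept thereafter,
which contains the theorem of \cite{wks}.\footnote{The pseudocode of \cite{wks}
calls the starting point $W^{(1)}$, so its computed iterates are
$W^{(t)}=W_{t-1}$ with $t\ge2$. Their bound follows under this numbering as
well, since $2/(t-1)\le4/t$.} In each round a machine sends $p$ numbers and
receives $p$ numbers.

Working task by task also avoids a faulty step in the original proof. The first
display of \cite[Appendix~F]{wks} uses
$\langle\ub\vb^T,G\rangle\le\langle W^*,G\rangle/\norm{W^*}_F$, where $G$ is the
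gradient matrix and $\ub,\vb$ are its leading singular vectors. For
$W^*=-G=I_2$, the left side is at least $-1$ whatever signs are chosen, while
the right side is $-\sqrt2$. That step can be repaired with the nuclear norm
$\norm{W^*}_*$, the sum of the singular values. Theorem~\ref{thm:main} does not
need this norm, but inserting it into our proof gives the counterpart for
\texttt{DGSP} of \cite[Theorem~1]{sgs}.

\begin{corollary}
\label{cor:rank}
If Assumption~\ref{assum} holds and $W^*$ has rank at most $r$, then for
$t\ge1$,
\[
\Lcal_n(W_t)-\Lcal_n(W^*)\le\frac{2H\norm{W^*}_*^2}{mt}\le\frac{2HrA^2}{t}.
\]
\end{corollary}

Appendix~\ref{app:rank} gives the modification. For a shared representation of
fixed dimension, the bound on the number of rounds therefore does not grow with
the number of machines.

\subsection{The Role of Convexity}

Finally, we check that stating convexity explicitly costs nothing: the other
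hypotheses of \cite{wks} imply no rate in terms of $H$, $m$ and $A$. The example
is in Appendix~\ref{app:convex}.

\begin{proposition}
\label{prop:convex}
There is a nonconvex, twice differentiable, $1$-Lipschitz loss, with values in
$[0,1]$ and a Lipschitz derivative, that has the following property. For every
$t\ge1$ there are data with $m=2$ and $\norm{\xb_{ji}}\le1$, and a reference
matrix with $A=2$, such that every run of \texttt{DGSP} has
$\Lcal_n(W_t)-\Lcal_n(W^*)\ge1/16$.
\end{proposition}

\section{Conclusion}

The guarantee for \texttt{DGSP} can be read off a single round. Smoothness
bounds the progress in that round from below, convexity bounds the error from
above, and the choice of the round ties the two together.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $\delta_k=\Lcal_n(W_k)-\Lcal_n(W^*)$, and choose $s\in\{0,\dots,t\}$
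maximizing $s\delta_s$. If $s=0$, then $\delta_t\le0$ and we are done. Otherwise
$(s-1)\delta_{s-1}\le s\delta_s$, that is,
\begin{equation}
\label{eq:slow}
s(\delta_{s-1}-\delta_s)\le\delta_{s-1}.
\end{equation}
Let $\wb_j,\gb_j,\ub$ be as in round $s$, and let $\sigma$ be the largest
singular value of $[\gb_1,\dots,\gb_m]$. Thus $\sum_j(\ub^T\gb_j)^2=\sigma^2$,
and $\norm{\gb_j}\le\sigma$ for every $j$.

The refit on machine $j$ does at least as well as $\wb_j-b\ub\in S_s$. Since
$\ell'$ is $H$-Lipschitz and $|\ub^T\xb_{ji}|\le1$, Taylor's formula bounds the
loss of this predictor by $\Lcal_{nj}(\wb_j)-b\,\ub^T\gb_j+Hb^2/2$. Taking
$b=\ub^T\gb_j/H$ and averaging over $j$ gives
\begin{equation}
\label{eq:progress}
\delta_{s-1}-\delta_s\ge\frac{\sigma^2}{2Hm}.
\end{equation}
Since $\wb_j$ minimizes $\Lcal_{nj}$ over the linear subspace $S_{s-1}$, we have
$\gb_j^T\wb_j=0$. So, by convexity and Cauchy--Schwarz,
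\begin{equation}
\label{eq:gap}
\delta_{s-1}\le\frac1m\sum_j\gb_j^T(\wb_j-\wb_j^*)
=-\frac1m\sum_j\gb_j^T\wb_j^*\le A\sigma.
\end{equation}
Substituting \eqref{eq:progress} and \eqref{eq:gap} into \eqref{eq:slow} gives
$s\sigma^2\le2HmA\sigma$, hence $s\sigma\le2HmA$. Therefore
\[
t\delta_t\le s\delta_s\le s\delta_{s-1}\le As\sigma\le2HmA^2. \qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:rank}}
\label{app:rank}

\begin{proof}
The bound on $\norm{\wb_j^*}$ entered the preceding proof only in the last
inequality of \eqref{eq:gap}. Let $G=[\gb_1,\dots,\gb_m]$, and let
$W^*=\sum_{k=1}^r\lambda_k\mathbf{a}_k\mathbf{b}_k^T$ be a singular value
decomposition, padded with zero terms if necessary. Then
\[
-\frac1m\sum_j\gb_j^T\wb_j^*
=-\frac1m\sum_k\lambda_k\,\mathbf{a}_k^TG\,\mathbf{b}_k
\le\frac{\norm{W^*}_*}{m}\,\sigma.
\]
We may thus replace $A$ by $\norm{W^*}_*/m$, which gives the first bound. The
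second follows from
$\norm{W^*}_*^2\le r\sum_k\lambda_k^2=r\sum_j\norm{\wb_j^*}^2\le rmA^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:convex}}
\label{app:convex}

\begin{proof}
Fix a smooth even function $\chi:\RR\to[0,1]$ with $\chi(z)=1$ for $|z|\le1$ and
$\chi(z)=0$ for $|z|\ge2$. Put
\[
\psi(z)=\frac12\int_0^z v\,\chi(v)\,dv,\qquad \ell(a,y)=\psi(a-y).
\]
Then $0\le\psi\le1$, $|\psi'|\le1$, and $\psi''$ is bounded. Also
$\psi(z)=z^2/4$ for $|z|\le1$, $\psi(z)\ge1/4$ for $|z|\ge1$, and $\psi'(-2)=0$.

Let $n=t+1$, and let $\eb_0,\dots,\eb_n$ be the standard basis of $\RR^{n+1}$.
Task~1 has $n$ copies of the sample $(\eb_0,2)$. Task~2 has the samples
$(\eb_1/2,\,1)$ and $((\eb_i-\eb_{i-1})/2,\,0)$ for $2\le i\le n$.

We claim that $S_k=\operatorname{span}(\eb_1,\dots,\eb_k)$ for $0\le k\le t$.
This holds for $k=0$; suppose it holds for some $k<t$. The gradient of task~1
vanishes at every point of $S_k$. For task~2, as $\wb$ ranges over $S_k$, the
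residuals $z_i=\wb^T\xb_{2i}-y_{2i}$ vanish for $i>k+1$, and
$(z_1,\dots,z_{k+1})$ ranges over all vectors with sum $-1$. The refit makes
these $k+1$ residuals equal. This is trivial for $k=0$. For $k\ge1$, equal
residuals give $\sum_i\psi(z_i)=1/(4(k+1))<1/4$, so any minimizer has all
$|z_i|<1$. There $\psi$ is quadratic, and Cauchy--Schwarz forces the residuals
to be equal. The gradient of task~2 at its refit is therefore
\[
-\frac{1}{2n(k+1)}\sum_{i=1}^{k+1}\xb_{2i}=-\frac{\eb_{k+1}}{4n(k+1)}.
\]
The master must broadcast $\pm\eb_{k+1}$, which proves the claim.

After $t$ rounds, task~1 still has loss $\psi(-2)\ge1/4$, so
$\Lcal_n(W_t)\ge1/8$. The reference matrix $W^*=[2\eb_0,\,0]$ has
$\Lcal_n(W^*)=1/(8n)\le1/16$.
\end{proof}

\end{document}
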